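# AN UNBOUNDED SEMI-ALGEBRAIC SET ON WHICH NO FINITE DESCRIPTION CERTIFIES ALL BOUNDED POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a set $K\subset\mathbb R^5$, given by three explicit inequalities $f_i(X)\le r_i$, with the following property. Whatever finite system of polynomial inequalities is used to describe $K$, some polynomial bounded on $K$ makes every sum of squares relaxation in Lasserre's hierarchy infeasible. In fact, constraints of degree proportional to $D$ are needed to treat all bounded objectives of degree at most $D$. This happens although a unimodular monomial mapping sends $K$ into a ball with compact fibres. It cannot happen for a basic closed set in at most three variables which is the closure of its interior, even if its algebra of bounded polynomials is not finitely generated.

*Key words and phrases.* Sum of squares, Positivstellensatz, bounded polynomials, redundant constraints.

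## 1. Introduction

On a compact basic semi-algebraic set, Lasserre's hierarchy [11] computes the minimum of every polynomial, provided that products of the constraints are allowed [17] or one redundant ball constraint is added. On non-compact sets one needs further hypotheses, as in [9], or a modified hierarchy, as in [8], [12]. A natural hypothesis is that the objective belongs to the algebra $B(K)$ of polynomials bounded on the feasible set $K$.

For $G\subset\mathbb R[X]$, let $T(G)$ be the set of finite sums of terms $q^2g_1\cdots g_l$ with $q\in\mathbb R[X]$, $l\ge0$ and $g_j\in G$. Put
$$f_G=\sup\{\lambda\in\mathbb R\mid f-\lambda\in T(G)\}.$$
A *description* of $K$ is a finite set $G$ with $K=\{g\ge0\ \forall g\in G\}$. Then $f_G$ is the limit of the sum of squares bounds when products of constraints are allowed. We call the description

- *exact* if $f_G=\inf_Kf$ for every $f\in B(K)$;
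- *feasible* if $f_G>-\infty$ for every $f\in B(K)$.

A nonempty set is *regular* if it is the closure of its interior.

Du and Ho [4], continuing [7], consider the sets $[F\le r]=\{f_1\le r_1,\dots,f_m\le r_m\}$, where $f_i(0)=0$ and $r_i>0$. For a finite set $W$ of exponents, they call $F$ *$W$-asymptotic* if $\max_if_i$ dominates a positive multiple of each $|X^\alpha|$, $\alpha\in W$, outside a ball. Let $C(W)$ and $C(F)$ be the cones generated by $W$ and by the support of $F$. Suppose that $F$ is $W$-asymptotic, that $C(W)=C(F)$ is unimodular, and that the transformed feasible set satisfies a density condition. Then one monomial substitution reduces all bounded objectives to the compact case [4, Theorem 3.1]. By [17], the description $\{r_i-f_i\}$ is then exact.

How far does this conclusion extend? A badly chosen description fails for trivial reasons. For example, the description $(1+y^2)(1-x^2)\ge0$ of a strip certifies no lower bound for $x$. One redundant constraint removes this defect, and the same is true whenever $B(K)$ is finitely generated. So the question is whether *some* description always works.

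We show that the answer is no, even for feasibility. Our system $F$ has five variables and is $W$-asymptotic with $C(W)$ unimodular, but $C(W)\ne C(F)$. For every positive $r$, the set $[F\le r]$ has no feasible description. More precisely, for infinitely many $\mu$ there is a bounded polynomial of degree at most $9\mu$ for which *all* valid inequalities of degree less than $\mu$, together with all their products, certify no lower bound (Theorem 3.1). The linear dependence is optimal.

In the other direction, every regular basic closed set in $\mathbb R^n$, $n\le3$, has a feasible description (Theorem 3.2). We do not know whether this holds for $n=4$. For regular sets, the density condition of [4] can be traded for finitely many redundant constraints when $n\le3$, but not in general when $n=4$ (Corollary 3.2 and Example 1). Our negative results concern certificates in $T(G)$. They say nothing about hierarchies with denominators or perturbations.

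The closest earlier results concern finite generation. Plaumann and Scheiderer proved it for regular sets in the plane [15] and studied toric cases in [16]. Krug [10] and Mondal and Netzer [13] found regular sets in $\mathbb R^3$ for which $B(K)$ is not finitely generated. Theorem 3.2 shows that this by itself is no obstacle to feasibility. Schweighofer [19] compares boundedness with certified boundedness for a fixed preordering. To our knowledge, no set was known on which the two differ for every finite description.

Some ingredients of our example are classical. Its algebra is of the kind used against Hilbert's fourteenth problem [14], [20]. The involutions in Section 2.2 are those of a QRT map [5]. Graded algebras are realized as bounded algebras by means of an extra variable in [13, Section 5].

Section 2 computes the bounded algebra of the example and studies bounded algebras of transcendence degree three. Section 3 contains the results on optimization.

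## 2. Algebras of bounded polynomials

### 2.1. A bounded algebra in five variables

Write $X=(x,y,z,s,t)$ and
$$P=(xy-2)(xy-12),\qquad Q=(x-y)^2-1.$$
Let $F=\{f_1,f_2,f_3\}$, where
$$
\begin{aligned}
f_1&=z^2+(1+x^2)z^2s^2+(1+y^2)t^2,\\
f_2&=s^2(P^2+Q^2)-(1+x^2)(1+y^2)^2+1,\\
f_3&=\|X\|^2-(zst)^2\|X\|^6.
\end{aligned}\tag{1}
$$
Fix positive numbers $r_1,r_2,r_3$ and put $K=[F\le r]$. Since $f_i(0)=0$, the origin is an interior point of $K$.

The polynomials $P$ and $Q$ vanish at the eight points
$$(\xi_i,\eta_i)=\pm(1,2),\ \pm(2,1),\ \pm(3,4),\ \pm(4,3).$$
They define curves of bidegree $(2,2)$ in $\mathbb P^1\times\mathbb P^1$ with no common component. The intersection number is $8$, so these curves meet only at the eight points, and they meet transversally. Note that the $\xi_i$ are distinct, and so are the $\eta_i$.

Let $S$ be the complex surface obtained by blowing up these points. Its ten *boundary curves* are $H_1=\{x=\infty\}$, $H_2=\{y=\infty\}$ and the exceptional curves $E_1,\dots,E_8$. Put $E=\sum E_i$. For $e=(a,b,c)\in\mathbb Z^3$ set
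$$\tau^e=z^{a-c}s^at^b,\qquad D_e=aH_1+bH_2-cE.$$
Let $L(e)$ consist of $0$ and all $h\in\mathbb R[x,y]$ with $\operatorname{div}(h)+D_e\ge0$. Explicitly, the conditions are $\deg_xh\le a$, $\deg_yh\le b$, and multiplicity at least $c$ at each of the eight points.

Every $g\in\mathbb R[x,y,z^{\pm1},s^{\pm1},t^{\pm1}]$ has a unique expansion $g=\sum_eg_e\tau^e$ with $g_e\in\mathbb R[x,y]$. For $g\neq0$ and a boundary curve $\Delta$, let $\nu_\Delta(g)$ be the least coefficient of $\Delta$ in the divisors $\operatorname{div}(g_e)+D_e$ with $g_e\ne0$.

For $X_0=(x_0,y_0,z_0,s_0,t_0)$ with positive coordinates, consider the arcs
$$
\begin{aligned}
\gamma_{H_1}(\varepsilon)&=(x_0/\varepsilon,\ y_0,\ z_0,\ \varepsilon s_0,\ t_0),\\
\gamma_{H_2}(\varepsilon)&=(x_0,\ y_0/\varepsilon,\ z_0,\ s_0,\ \varepsilon t_0),\\
\gamma_{E_i}(\varepsilon)&=(\xi_i+\varepsilon x_0,\ \eta_i+\varepsilon y_0,\ \varepsilon z_0,\ s_0/\varepsilon,\ t_0).
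\end{aligned}
$$
Along them $\tau^e$ has order $a$, $b$ and $-c$ in $\varepsilon$, respectively. Different $e$ give different monomials in $z_0,s_0,t_0$. Hence
$$g(\gamma_\Delta(\varepsilon))=\varepsilon^{\nu_\Delta(g)}\big(\bar g(X_0)+O(\varepsilon)\big)\tag{2}$$
for a nonzero Laurent polynomial $\bar g$. In particular, $\nu_\Delta(gg')=\nu_\Delta(g)+\nu_\Delta(g')$.

**Proposition 2.1.** *A nonzero polynomial $g\in\mathbb R[X]$ is bounded on $K$ if and only if $\nu_\Delta(g)\ge0$ for all boundary curves $\Delta$, that is, if and only if $g_e\in L(e)$ for all $e$. In particular, $B(K)$ does not depend on $r$.*

*Proof.* Put $\langle x\rangle=(1+x^2)^{1/2}$ and
$$\rho=\frac{(P^2+Q^2)^{1/2}}{\langle x\rangle^2\langle y\rangle^2},\qquad \psi=\langle x\rangle|s|\rho.$$
The function $\rho$ extends continuously to the compact space $\mathbb P^1(\mathbb R)^2$. It vanishes only at the eight points. By transversality, near each of them it is comparable to the distance from that point. We also have
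$$f_2=1+\langle x\rangle^2\langle y\rangle^4(\psi^2-1).\tag{3}$$

Suppose that $\|X_0\|$ is small enough, and let $\varepsilon\to0^+$ along one of the arcs.

- The polynomial $f_1$ has a limit of size $O(\|X_0\|^2)$, so eventually $f_1<r_1$.
- We have $\limsup\psi=O(s_0)$, and eventually $\langle x\rangle^2\langle y\rangle^4\ge2$. So eventually $f_2\le0$, by (3).
- The norm $\|X\|$ is of order $1/\varepsilon$, while $zst$ is of order $\varepsilon$ or $1$. So $f_3\to-\infty$.

Thus the arcs eventually lie in $K$. If $g\in B(K)$, choose such an $X_0$ with $\bar g(X_0)\ne0$. Then (2) gives $\nu_\Delta(g)\ge0$.

Conversely, let $0\ne g_e\in L(e)$. Since $g$ is a polynomial, $a,b\ge0$ and $c\le a$. Write $c^\pm=\max(\pm c,0)$. The properties of $\rho$ give $|g_e|\le M\langle x\rangle^a\langle y\rangle^b\rho^{c^+}$ on $\mathbb R^2$ for some $M$. Therefore
$$|g_e\tau^e|\le M\,\psi^{c^+}\big(\langle x\rangle|zs|\big)^{a-c^+}\big(\langle y\rangle|t|\big)^b|z|^{c^-}.$$
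On $K$ we have $\psi^2\le\max(1,r_2)$ by (3). The other factors are bounded because $f_1\le r_1$. □

### 2.2. A sequence of pencils

For $k\in\mathbb Z$ put
$$\mu_k=\frac{k(k-1)}2,\qquad e_k=\big((k-1)^2,\ k^2,\ \mu_k\big),$$
and let $\alpha_k$ be the class of $D_{e_k}$ in $\operatorname{Pic}S$.

**Lemma 2.1.** *Let $k\ge4$ be even. Then $\alpha_k$ is nef, $\alpha_k^2=0$ and $\dim L(e_k)=2$. Every irreducible curve $\Gamma\subset S$ with $\Gamma\cdot\alpha_k=0$ satisfies $\Gamma\cdot H_1\ge\mu_k$.*

*Proof.* The morphism $\pi=(P:Q):S\to\mathbb P^1$ has fibre class $\Lambda=2H_1+2H_2-E$, and
$$\alpha_k=(1-k)H_1+kH_2+\mu_k\Lambda.$$
Since the $\xi_i$ are distinct, the components of the fibres of $x:S\to\mathbb P^1$ have the classes
$$H_1,\qquad E_i,\qquad H_1-E_i.\tag{4}$$
Each of these meets $\Lambda$ positively. So $(x,\pi):S\to\mathbb P^1\times\mathbb P^1$ is finite, of degree $H_1\cdot\Lambda=2$. Its covering involution $\sigma_1$ is an automorphism of $S$ which fixes the classes $H_1$ and $\Lambda$.

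The class $H_2+\sigma_1^*H_2$ is a pull-back, hence a combination of $H_1$ and $\Lambda$. Its intersection numbers with $H_1$ and $\Lambda$ are $2$ and $4$. Thus
$$\sigma_1^*H_2=2H_1-H_2+\Lambda.$$
In the same way, $(y,\pi)$ gives an involution $\sigma_2$ which fixes $H_2$ and $\Lambda$, with $\sigma_2^*H_1=2H_2-H_1+\Lambda$. Substitution yields
$$\sigma_1^*\alpha_j=\alpha_{-j},\qquad\sigma_2^*\alpha_j=\alpha_{2-j}\qquad(j\in\mathbb Z).$$
As $k$ is even, some automorphism $\sigma$ of $S$ satisfies $\sigma^*\alpha_j=\alpha_{j+k}$ for all $j$. Now $\alpha_0=H_1$, so $\alpha_k=\sigma^*H_1$. This proves the first three assertions.

If $\Gamma\cdot\alpha_k=0$, then $\sigma(\Gamma)\cdot H_1=0$. So $\sigma(\Gamma)$ has one of the classes (4). Accordingly, $\Gamma\cdot H_1=\sigma(\Gamma)\cdot\alpha_{-k}$ equals $k^2$, $\mu_{k+1}$ or $\mu_k$. □

**Lemma 2.2.** *Let $k\ge4$ be even and $0\ne h\in L(e)$. Then $D_e\cdot\alpha_k\ge0$. If equality holds, then*

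(i) *no boundary curve occurs in $\operatorname{div}(h)+D_e$;*

(ii) *every nonconstant factor of $h$ has degree at least $\mu_k$.*

*Proof.* The divisor $\operatorname{div}(h)+D_e$ is effective and $\alpha_k$ is nef, which gives the inequality. In the case of equality, every component $\Gamma$ has $\Gamma\cdot\alpha_k=0$, and so $\Gamma\cdot H_1\ge\mu_k\ge6$. A boundary curve has $\Gamma\cdot H_1\le1$, which proves (i). An irreducible complex factor $h'$ of $h$ defines a component with $\Gamma\cdot H_1=\deg_yh'$, which proves (ii). □

### 2.3. Bounded algebras of transcendence degree three

This subsection is needed only for Theorem 3.2. Here $K$ is any regular semi-algebraic subset of $\mathbb R^n$, and $B=B(K)$. We use three known facts.

**(A)** $B$ is the ring of regular functions on an irreducible normal quasi-affine variety $V_0$ [10, Appendix]. In particular, $B$ is a Krull domain and $V_0$ is open in $\operatorname{Spec}B$.

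**(B)** Over a field of characteristic zero, the ring of regular functions on a normal quasi-affine variety of dimension at most two is finitely generated [22].

**(C)** The class of an algebraic curve in an irreducible complex affine threefold $Y$ vanishes in the Borel–Moore homology group $H_2^{BM}(Y;\mathbb Q)$. Indeed, classes of algebraic cycles lift to rational intersection homology [2]. Also $IH_j(Y)=0$ for $j>3$, since $Y$ is affine [6, Part II, 6.9]. By duality, $IH_2^{BM}(Y)=0$.

An open set $V\subset\operatorname{Spec}B$ is *of finite type* if it is a finite union of sets $D(b_i)$ with $B_{b_i}$ finitely generated. Every sufficiently large finitely generated normal subalgebra $B_0\subset B$ then contains the $b_i$ and satisfies $(B_0)_{b_i}=B_{b_i}$. We call such a $B_0$ a *model* for $V$. It identifies $V$ with an open subset of $\operatorname{Spec}B_0$.

**Proposition 2.2.** *Let $K$ be regular, and suppose that $B$ has transcendence degree three. Then there is an open set $V\subset\operatorname{Spec}B$ of finite type such that $B/\mathfrak p$ is algebraic over $\mathbb R$ for every prime $\mathfrak p\notin V$.*

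*Proof.* Write $d(\mathfrak p)$ for the transcendence degree of $B/\mathfrak p$.

*Step 1: every $\mathfrak p$ with $d(\mathfrak p)\ge1$ has a neighbourhood of finite type.* Choose $u\in B$ transcendental modulo $\mathfrak p$, and put $\Sigma=\mathbb R[u]\setminus\{0\}$. The ring $\Sigma^{-1}B$ is the ring of regular functions on the generic fibre of $u:V_0\to\mathbb A^1$. By (B), it is finitely generated over $\mathbb R(u)$. So $V_0$ has a model $B_0\ni u$ with $\Sigma^{-1}B_0=\Sigma^{-1}B$.

Choose $b\in\Sigma$ vanishing on each component of $\operatorname{Spec}B_0\setminus V_0$ whose ideal meets $\Sigma$. A height one prime $\mathfrak q\not\ni b$ of $B_0$ either lies in $V_0$ or is disjoint from $\Sigma$. In both cases $B\subset(B_0)_{\mathfrak q}$. Normality gives $B_b=(B_0)_b$, and $b\notin\mathfrak p$.

*Step 2: the primes with $d(\mathfrak p)=2$.* By Step 1, they have height one. Those outside $V_0$ contain a fixed nonzero element of the Krull domain $B$, so they are finite in number. Hence some open set $V_1$ of finite type contains all primes with $d(\mathfrak p)\ge2$.

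*Step 3: the primes with $d(\mathfrak p)=1$.* Take $N$ such primes outside $V_1$. By Step 1, they lie in an open set $V\supset V_1$ of finite type. The closed set $Z=V\setminus V_1$ has dimension at most one and contains at least $N$ irreducible curves. Passing to complex points, we have an exact sequence with rational coefficients
$$H_3^{BM}(V_1)\longrightarrow H_2^{BM}(Z)\longrightarrow H_2^{BM}(V).$$
The middle group has the classes of the irreducible curves of $Z$ as a basis. A model embeds $V$ as an open subset of an affine threefold, so the second map is zero by (C). Therefore $N\le\dim H_3^{BM}(V_1)$.

Thus only finitely many primes with $d(\mathfrak p)\geq1$ lie outside $V_1$. Adding their neighbourhoods from Step 1 finishes the proof. □

## 3. Polynomial optimization with redundant constraints

Return to the system (1). For even $k\ge4$, choose $0\neq h_k\in L(e_k)$, with the sign chosen so that $h_k$ takes a negative value on $\mathbb R^2$. Our objectives are
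$$p_k=h_k\tau^{e_k}=h_k(x,y)\,z^{\mu_{k-1}}s^{(k-1)^2}t^{k^2}.$$

**Theorem 3.1.** *Let $F$ be the system (1), let $r_1,r_2,r_3>0$, and put $K=[F\le r]$. Let $k\ge4$ be even, and let $G_k$ be the set of all polynomials of degree less than $\mu_k$ which are nonnegative on $K$. Then $p_k$ is bounded on $K$, $\deg p_k\le9\mu_k$, and*
$$p_k-\lambda\notin T(G_k)\qquad\text{for every }\lambda\in\mathbb R.$$

We first record that $K$ is well behaved in other respects.

**Remark 3.1.** *Let $\Phi(X)=(xzs,\,yt,\,z,\,zs,\,t)$ and $W=\operatorname{supp}(f_1)$.*

(i) *$F$ is $W$-asymptotic, $C(W)$ is unimodular, and $\Phi(K)$ is bounded.*

(ii) *The fibres of $\Phi|_K$ are compact. Every linear functional which is nonnegative on $T(\{r_i-f_i\})$ is given by a measure on $K$.*

(iii) *$K$ is regular for almost all $r$.*

*Proof.* (i) We have $f_1=\|\Phi\|^2$, and the exponent matrix of $\Phi$ has determinant $1$.

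(ii) The function $zst$ is constant on each fibre. If it is nonzero, the fibre has at most one point. If it is zero, then $\|X\|^2\le r_3$ on the fibre. Schmüdgen's fibre theorem [18] reduces the moment property to the fibres of a bounded polynomial mapping, and on compact fibres it holds by [17].

(iii) By Sard's theorem, for almost all $r$ the active constraints have independent gradients at every point of $K$. □

Fix $k$, and give the term $g_e\tau^e$ the *weight* $w(e)=D_e\cdot\alpha_k$. For $g\ne0$, let $\operatorname{in}(g)$ be the sum of the terms of least weight. Let $\theta(g)$ be the sum of the terms of weight zero. The map $\operatorname{in}$ is multiplicative and $\theta$ is linear. By Proposition 2.1 and Lemma 2.2, all terms of a bounded polynomial have nonnegative weight.

The next lemma is the main step. The individual factors in it need not be bounded on $K$.

**Lemma 3.1.** *Suppose that $h=q^2g_1\cdots g_l$ is bounded on $K$, where $q\in\mathbb R[X]$ and $g_j\in G_k$. Then $\theta(h)\ge0$ on $\Omega=\{z>0,\ s>0,\ t>0\}$.*

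*Proof.* We may assume that $\theta(h)\ne0$, so that $\theta(h)=\operatorname{in}(h)$. Order $\mathbb Z^3$ by weight, breaking ties lexicographically. Let $\operatorname{lt}(g)=g_e\tau^e$ be the nonzero term of $g$ with least $e$. Then
$$\operatorname{lt}(h)=\operatorname{lt}(q)^2\operatorname{lt}(g_1)\cdots\operatorname{lt}(g_l).$$
This term has weight zero, so the equality case of Lemma 2.2 applies to its coefficient. The coefficient of $\operatorname{lt}(g_j)$ divides that coefficient and has degree less than $\mu_k$. By Lemma 2.2(ii),
$$\operatorname{lt}(g_j)=\kappa_j\tau^{\beta_j}\qquad\text{with }\kappa_j\in\mathbb R\setminus\{0\},\ \beta_j\in\mathbb Z^3.$$

Let $\Delta$ be a boundary curve. By definition, $\nu_\Delta(\operatorname{lt}g)\ge\nu_\Delta(g)$ for every $g\ne0$. Using Lemma 2.2(i) on the left and Proposition 2.1 on the right, we get
$$
\begin{aligned}
0=\nu_\Delta(\operatorname{lt}h)&=2\nu_\Delta(\operatorname{lt}q)+\sum_j\nu_\Delta(\operatorname{lt}g_j)\\
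&\ge2\nu_\Delta(q)+\sum_j\nu_\Delta(g_j)=\nu_\Delta(h)\ge0.
\end{aligned}
$$
Hence $\nu_\Delta(g_j)=\nu_\Delta(\tau^{\beta_j})$ for all $j$ and all $\Delta$. For each $j$ it follows that
$$\tau^{-\beta_j}g_j=\kappa_j+\sum_{e\ne0}u_e\tau^e,\qquad u_e\in L(e),\quad\deg u_e<\mu_k.\tag{5}$$
Consider $e=(a,b,c)\ne0$ with $u_e\ne0$. We make two observations.

First, $w(e)>0$. Otherwise $w(e)=0$, and $u_e$ is constant by Lemma 2.2(ii). Lemma 2.2(i) then gives $D_e=0$, so $e=0$, a contradiction. Consequently $\operatorname{in}(g_j)=\kappa_j\tau^{\beta_j}$.

Second, $L(e)\neq0$ forces $a,b\ge0$ and $c\le a+b$. As $e\ne0$, this implies $2a+2b-c>0$. For small $\varepsilon>0$ the point $(0,0,\varepsilon,\varepsilon,\varepsilon^2)$ lies in $K$, and there $\tau^e=\varepsilon^{2a+2b-c}$. At these points the left side of (5) is nonnegative, while the right side tends to $\kappa_j$ as $\varepsilon\to0$. Consequently $\kappa_j>0$.

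Therefore $\theta(h)=\operatorname{in}(q)^2\prod_j\kappa_j\tau^{\beta_j}$ is nonnegative on $\Omega$. □

*Proof of Theorem 3.1.* Proposition 2.1 shows that $p_k\in B(K)$. Moreover,
$$\deg p_k\le2(k-1)^2+2k^2+\mu_{k-1}=9\mu_k-k+3\le 9\mu_k.$$

Suppose that $p_k-\lambda$ is a sum of terms $h=q^2g_1\cdots g_l$ with $g_j\in G_k$. On $K$ each term satisfies $0\le h\le p_k-\lambda$, so each is bounded. Lemma 3.1 gives $\theta(p_k-\lambda)\ge0$ on $\Omega$.

Since $w(e_k)=\alpha_k^2=0$, we have $\theta(p_k-\lambda)=p_k-\lambda$. Now fix $(x,y)$ with $h_k(x,y)<0$, put $z=s=1$ and let $t\to+\infty$. Then $p_k\to-\infty$ inside $\Omega$, a contradiction. □

**Corollary 3.1.** *The set $K$ of Theorem 3.1 has no feasible description, and neither has $K\times[-1,1]^{n-5}$ for any $n\geq5$. Let $d(D)$ be the least $d$ such that some description $G$ of $K$ by polynomials of degree at most $d$ gives $f_G>-\infty$ for all $f\in B(K)$ of degree at most $D$. Then, as $D\to\infty$,*
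$$\Big(\frac19-o(1)\Big)D\le d(D)\le D.$$

*Proof.* A description of $K$ is contained in $G_k$ for large $k$. Descriptions and certificates on the product restrict to $K$ when the extra variables are set to zero.

For the lower bound, take the largest even $k$ with $9\mu_k\le D$. Theorem 3.1 gives $d(D)\ge\mu_k$, and $\mu_{k+2}/\mu_k\to1$. For the upper bound, let $D\ge12$ and let $b$ run through a basis of the bounded polynomials of degree at most $D$. Add the constraints $N\pm b$, with $N$ large, to the three constraints $r_i-f_i$. □

### 3.1. Sets in three and four variables

**Theorem 3.2.** *Let $K\subset\mathbb R^n$, $n\le3$, be a regular basic closed semi-algebraic set.*

(i) *$K$ has a feasible description.*

(ii) *If $B(K)$ is finitely generated and has transcendence degree $n$, then $K$ has an exact description.*

We need a lemma from Bröcker's theory of basic sets (see [1]). We claim no novelty for it and include the argument for completeness.

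**Lemma 3.2.** *Let $Y$ be an irreducible normal affine variety over $\mathbb R$ of dimension at most three. Suppose that $O=\{h_1>0,\dots,h_l>0\}\subset Y(\mathbb R)$ is nonempty and bounded. Then its closure $\overline O$ is basic closed.*

*Proof.* Let $Z\subset Y(\mathbb R)$ be an irreducible algebraic set. We claim that, outside a proper algebraic subset of $Z$, the set $\overline O\cap Z$ is given by finitely many inequalities $q_j\ge0$ with $q_j\in\mathbb R[Y]$.

If $\dim Z=\dim Y$, the $h_i$ will do. If $Z$ is a point, the claim is trivial. On a curve, every semi-algebraic set is given by one inequality up to finitely many points, by Witt's theorem [21].

There remains the case $\dim Z=2$, $\dim Y=3$. By normality, the local ring of $Y$ along $Z$ has a uniformizer $\varpi$. Write $h_i=\varpi^{n_i}u_i$ with units $u_i$. At a general point of $Z$, the variety $Y$ is smooth and $\varpi$ is a local coordinate. Such a point lies in $\overline O$ if and only if, for some $\epsilon=\pm1$, all $\epsilon^{n_i}u_i$ are positive there. This means that $u_i>0$ for $n_i$ even, and $u_iu_j>0$ for $n_i,n_j$ both odd. Clearing denominators by squares proves the claim.

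Now consider the finite sets $G\subset\mathbb R[Y]$ of functions nonnegative on $\overline O$. Choose one for which the Zariski closure of $\{G\ge0\}\setminus\overline O$ is minimal. Suppose that this closure has a nonempty irreducible component $Z$, and let $\zeta$ be a sum of squares with zero set $Z$.

Take the $q_j$ from the claim. After multiplying them by the square of an equation of the excluded subset, we have $q_j\ge0$ on $\overline O\cap Z$. So on the compact set $\overline O\cap\{q_j\le0\}$, the equation $\zeta=0$ implies $q_j=0$. The Łojasiewicz inequality [3, Corollary 2.6.7] gives an odd $N$ and $M>0$ with $q_j^N+M\zeta\ge0$ on $\overline O$. Adding these functions to $G$ makes the Zariski closure smaller, a contradiction. □

*Proof of Theorem 3.2.* Write $K=\{g_1\ge0,\dots,g_m\ge0\}$ with $g_j\ne0$, and put $B=B(K)$.

For any $G$, the polynomials $f$ such that $N\pm f\in T(G)$ for some $N$ form an algebra. So if $B$ has finitely many generators $b_i$, adding the constraints $N\pm b_i$ proves (i). By (A) and (B), this covers transcendence degree at most two. For both parts we may therefore assume that $B$ has transcendence degree $n$.

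Each $X_i$ is then algebraic over $B$, and a polynomial integral over $B$ is bounded on $K$. Hence there is $0\ne b\in B$ with $bX_i\in B$ for all $i$ (compare [15, Theorem 2.5]). If $B$ is finitely generated, put $B_0=B$. Otherwise $n=3$, and we let $B_0$ be a model for the set $V$ of Proposition 2.2 which contains $b$ and the $bX_i$.

Put $Y=\operatorname{Spec}B_0$. The natural morphism $\varphi:\mathbb A^n\to Y$ is an isomorphism over $\{b\ne0\}$. Choose $N$ with $b^{2N}g_j\in B_0$ for all $j$. Since $K$ is regular, the compact set $\widehat K=\overline{\varphi(K)}$ is the closure of
$$\{b^2>0,\ b^{2N}g_1>0,\dots,b^{2N}g_m>0\}\subset Y(\mathbb R).$$
By Lemma 3.2, $\widehat K=\{G_0\ge0\}$ for a finite set $G_0\subset B_0$. We use the description $G=G_0\cup\{g_1,\dots,g_m\}$ of $K$.

If $B_0=B$, every $f\in B$ is a polynomial on $Y$ with $\min_{\widehat K}f=\inf_Kf$. Schmüdgen's theorem [17] on $Y$ gives (ii).

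It remains to prove (i) when $B$ is not finitely generated. Let $T_0$ be the preordering of $B$ generated by $G_0$. Let $f\in B$, and consider a point $\omega$ of the real spectrum of $B$ at which $G_0$ is nonnegative. There are two cases.

- *The support of $\omega$ lies outside $V$.* Its residue field is ordered and algebraic over $\mathbb R$. So $f(\omega)$ is a real number.
- *The support lies in one of the affine varieties $D(b_i)$ covering $V$.* The function $f$ is regular on $D(b_i)\subset Y$. By continuity, $|f|\le\sup_K|f|$ on $\widehat K\cap D(b_i)$. By the Artin–Lang theorem [3], the same inequality holds at $\omega$.

These points $\omega$ form a quasi-compact space, so a single natural number bounds $|f|$ at all of them.

We now apply Schweighofer's theorem [19, Theorem 4.13]. It states that if every element of a preordered $\mathbb R$-algebra of finite transcendence degree is bounded on the real spectrum of the preordering, then the preordering is Archimedean. Thus for every $f\in B$ there is an $N$ with $N+f\in T_0\subset T(G)$. □

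**Corollary 3.2.** *Let $n\le3$. Suppose that $F$ is $W$-asymptotic, $C(W)=C(F)$ is unimodular, and $[F\le r]$ is regular. Then $[F\le r]$ has an exact description.*

*Proof.* By [4, Propositions 2.1 and 2.2], the bounded algebra is a polynomial ring in $n$ monomials. Apply Theorem 3.2(ii). □

The corollary fails in four variables. The example rests on the familiar fact that a union of three quadrants is not basic (see [1]).

**Example 1.** *In the variables $(x,y,z,t)$, let*
$$f_1=x^2+x^2y^2+z^2+t^2,\qquad f_2=1-x^2z-(xy-1)^2(t+1).$$
*This system is $W$-asymptotic for $W=\operatorname{supp}(f_1)$, and $C(W)=C(F)$ is unimodular. For almost all $r_1>2$, the set $K=[f_1\le r_1,\ f_2\le1]$ is regular and has no exact description.*

The assertions on $W$ are clear. The gradient of $f_2$ never vanishes, so regularity follows from Sard's theorem. Put $\Phi=(u,v,z,t)=(x,xy,z,t)$ and $\widehat K=\overline{\Phi(K)}$. By [4], $B=B(K)=\mathbb R[u,v,z,t]$.

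Write $t'=t+1$, and consider the points of the plane $\Pi=\{u=0,\ v=1\}$ with $z$ and $t'$ small.

- If $z>0$, the point lies in $\widehat K$: approach it with $(u,v)=(\varepsilon,1)$.
- If $t'>0$, it also lies in $\widehat K$: use $(u,v)=(\varepsilon^2,1+\varepsilon)$.
- If $z<0$ and $t'<0$, it does not, because $\max(z,t')\ge0$ on $K$.

Let $G$ be a description of $K$, and let $g$ run through the nonzero products of distinct elements of $G$, including $1$. Write $g=u^{2\ell}\hat g$, where $\ell\in\mathbb Z$ and $\hat g\in B$ is not divisible by $u^2$. As $K$ is regular, $\hat g\ge0$ on $\widehat K$. If $q^2g\in B$, comparing orders in $u$ shows that $qu^\ell\in B$. Every summand in a certificate for a bounded polynomial is bounded. Hence $T(G)\cap B$ lies in the preordering of $B$ generated by the $\hat g$.

Suppose that $\hat g|_\Pi\ne0$. Let $\kappa z^it'^j$ be its monomial with least $j$ and then least $i$. For large $N$ and small $\varepsilon>0$, this monomial determines the sign of $\hat g$ at the four points $(z,t')=(\pm\varepsilon,\pm\varepsilon^N)$ of $\Pi$. Three of these points lie in $\widehat K$, so $\kappa>0$ and $i,j$ are even.

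Thus all $\hat g$ are nonnegative at the fourth point $U_0$, which is not in $\widehat K$. The bounded polynomial $f=\|\Phi-U_0\|^2$ therefore satisfies
$$f_G\le0<\inf_Kf.$$
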